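# Stochastic Convex Optimization without Local Growth: Faster Convergence at Most Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

Local growth conditions allow stochastic subgradient methods to beat the worst-case rate $1/\sqrt t$. In this paper we ask how much of this gain survives when no growth is assumed. We consider convex problems in $\mathbb R^d$ with known bounds $R$ on the diameter of the domain and $G$ on the stochastic subgradients. A budget $t$ is called $A$-hard if the expected error exceeds $GR/(A\sqrt t)$. For any given $A\ge1$, we construct a method whose hard budgets occupy only $O(d\log^2(2dA))$ orders of magnitude on every problem. This is optimal when $A$ exceeds a constant times $d^2$. Consequently, in fixed dimension, one method attains the rate $t^{-1/2}\exp(-c\sqrt{\log t/d})$ on every problem at 99% of budgets, in the sense of logarithmic density, and only the constant $c$ can be improved. We also show that the best dimension-free bound for large $A$ is $\Theta(A^2)$. Finally, for some infinitely flat objectives, a suitably tuned method gains a power of $t$ at all large budgets.

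## 1. Introduction

We study the stochastic convex problem
$$\min_{w\in\mathcal K}F(w)\triangleq \mathrm E_\xi[f(w;\xi)],\tag{1}$$
where $\mathcal K\subset\mathbb R^d$ has diameter at most $R$ and the stochastic subgradients have norm at most $G$. With a budget, or *horizon*, of $t$ subgradients, the stochastic subgradient (SSG) method has expected error $O(GR/\sqrt t)$. This is minimax optimal for each $t$ (Nemirovski & Yudin, 1983).

Xu, Lin & Yang (2017) showed that the geometry near the optimal set can improve this rate. Let $B_\epsilon$ be the largest distance from the $\epsilon$-level set of $F$ to the optimal set. Their accelerated SSG (ASSG) methods need $\widetilde O(G^2B_\epsilon^2/\epsilon^2)$ subgradients. This is $\widetilde O(\epsilon^{-2(1-\theta)})$ under the local growth condition (LGC) $B_\epsilon\le c\epsilon^\theta$. However, $B_\epsilon$ can tend to zero arbitrarily slowly, and then the bound shows no gain over arbitrarily many scales. Is such a function really hard at all of those scales? More precisely:

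> *At how many horizons can one convex problem be nearly as hard as the worst case?*

The minimax lower bound does not answer this, because its hard function changes with $t$. We measure a set $I$ of horizons by $\ell(I)=\sum_{t\in I}1/t$, which counts orders of magnitude. Call $t$ *$A$-hard* if the expected error exceeds $GR/(A\sqrt t)$. Let $H(A,d)$ be the smallest measure of $A$-hard horizons that one method can guarantee on all problems in $\mathbb R^d$. Our results are as follows.

- $H(A,d)$ is finite. It equals $\Theta(d\log^2A)$ for $A\ge(208d)^2$ (Theorems 1 and 3).
- In fixed dimension, one method has expected error at most $GR\,t^{-1/2}\exp(-c\sqrt{\log t/d})$ outside a problem-dependent set of upper logarithmic density $0.01$. With $3$ in place of $c$, every method fails on some problem at half of all horizons (Corollary 1 and Theorem 3).
- $\sup_dH(A,d)=\Theta(A^2)$ for $A\ge100$ (Theorems 2 and 4).
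- Objectives such as $\exp(-1/\|w-w_*\|)$ obey no LGC with $\theta>0$. A suitable choice of $A$ minimizes them at the rate $t^{-1/2-1/(240d)}$ at all large horizons (Theorem 5).

The reason is that slow growth can also be exploited. Suppose a slightly thickened sublevel set keeps most of its volume when the level is lowered by a large factor. Then its centroid lies close to the much lower sublevel set. The centroid can be estimated at the coarse accuracy, and a small-step run of SSG finishes the job. On the other hand, a thickened set always contains a ball, so it can lose a constant fraction of its volume only a bounded number of times.

## 2. Related Work

**Growth conditions.** Fast stochastic rates under growth were obtained by Ramdas & Singh (2013), Juditsky & Nesterov (2014), Xu et al. (2017) and Liu et al. (2018). Zhu et al. (2016) gave function-specific bounds for locating the minimizer. All of these bounds improve when the sublevel sets are small. Ours concern objective values and also apply when those sets stay large.

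**Rates for a fixed problem.** The closest work is by Hinder & Jiang (2026). They use the fact that every finite-dimensional convex problem obeys some error bound to obtain a parameter-free method with error $o(t^{-1/2})$, and they give a matching asymptotic lower bound. We assume that $G$ and $R$ are known, bound the set of horizons that obstruct a quantitative rate, and determine the rate outside that set.

The classical analysis of SSG bounds the step-weighted sum of the errors (see Robbins & Siegmund, 1971). This yields a gain of order $\sqrt{\log T}$ at most horizons below $T$. In fixed dimension, our gain exceeds every power of the logarithm. Rates for a fixed distribution have also been studied in learning theory (Antos & Lugosi, 1998; Bousquet et al., 2021).

**Techniques.** Sampling was used for convex optimization by Bertsimas & Vempala (2004). Centroids of thickened bodies, together with volume potentials, appear in convex body chasing (Bubeck et al., 2020) and in low-regret cutting-plane methods (Gollapudi et al., 2021). Our Algorithm 1 is a variant of the inner loop of the regularized ASSG method. Algorithm 2 uses the asymmetric Prod update of Even-Dar et al. (2008) and Sani et al. (2014). The summation in Theorem 2 is related to Güler's (1991) analysis of the proximal point method. Theorem 4 adapts the string-guessing argument of Braun et al. (2017).

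## 3. Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, $\Pi$ is the projection onto $\mathcal K$, and $\log$ is the natural logarithm.

**Assumption 1.** The set $\mathcal K\subset\mathbb R^d$ is nonempty, compact and convex, with diameter at most $R$, and $F$ is convex on $\mathcal K$. A query at $w\in\mathcal K$ returns only $\partial f(w;\xi)$, for a fresh independent sample $\xi$. This vector has norm at most $G$, and its mean is a subgradient of $F$ at $w$.

Fix a minimizer $w_*$, let $F_*=F(w_*)$, and fix a known point $w_0\in\mathcal K$. A *method* receives $\mathcal K,G,R$ and $t$, makes at most $t$ queries, and returns $\widehat w_t\in\mathcal K$. It may be randomized. Its error is $\mathcal E(t)=\mathrm E F(\widehat w_t)-F_*$.

**Definition 1.** For $A\ge1$, a horizon $t$ is *$A$-hard* if $\mathcal E(t)>GR/(A\sqrt t)$. We set
$$H(A,d)=\inf_{\text{methods}}\ \sup_{\text{problems in }\mathbb R^d}\ \ell\big(\{t:\ t\text{ is $A$-hard}\}\big).$$
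The upper and lower *logarithmic densities* of $I$ are the limit superior and limit inferior of $\ell(I\cap[1,T])/\log T$.

By rescaling, all algorithms and proofs take $G=R=1$. We use two published facts.

**Fact 1** (Lovász & Vempala, 2007, Lemma 5.12). A log-concave probability density gives mass at least $1/e$ to every closed halfspace that contains its mean.

**Fact 2** (Dalalyan, 2017, Theorem 1). Let $U$ be $1$-strongly convex on $\mathbb R^d$ with $M$-Lipschitz gradient, and let $\pi\propto e^{-U}$. Let $x_{j+1}=x_j-h\nabla U(x_j)+\sqrt{2h}\,\zeta_j$, where the $\zeta_j$ are independent standard Gaussian vectors and $0<h\le2/(1+M)$. Then the law $\nu_J$ of $x_J$ satisfies
$$W_2(\nu_J,\pi)\le(1-h)^JW_2(\nu_0,\pi)+1.82M\sqrt{hd},$$
where $W_2$ is the quadratic Wasserstein distance.

Our methods use two subroutines. The first approximates the proximal point
$$p_\beta(x)=\arg\min_{w\in\mathcal K}\Big\{F(w)+\frac{\|w-x\|^2}{2\beta}\Big\},\qquad x\in\mathbb R^d.$$

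> **Algorithm 1:** PROX$(x,\beta,n)$
> 1. Set $z_1=\Pi[x]$.
> 2. For $j=1,\dots,n$, let $g_j=\partial f(z_j;\xi_j)$ and $z_{j+1}=\Pi[(1-1/j)z_j+(x-\beta g_j)/j]$.
> 3. Return $z_{n+1}$.

**Lemma 1.** For all $x\in\mathbb R^d$, $\beta>0$ and $n\ge1$, we have $\mathrm E\|z_{n+1}-p_\beta(x)\|^2\le4\beta^2/n$.

*Proof.* Write $p=p_\beta(x)$. The function $F$ extends to a $1$-Lipschitz convex function on $\mathbb R^d$. Hence there is a subgradient $g_*$ at $p$, with $\|g_*\|\le1$, such that $x-\beta g_*-p$ is normal to $\mathcal K$ at $p$. Thus $p=\Pi[(1-1/j)p+(x-\beta g_*)/j]$ for every $j$, and
$$j\|z_{j+1}-p\|\le\|(j-1)(z_j-p)-\beta(g_j-g_*)\|.$$
Monotonicity of subgradients gives $\mathrm E\langle g_j-g_*,z_j-p\rangle\ge0$. Therefore
$$j^2\,\mathrm E\|z_{j+1}-p\|^2\le(j-1)^2\,\mathrm E\|z_j-p\|^2+4\beta^2.$$
Summing over $j$ proves the claim. ∎

The second subroutine runs SSG with a small step. It mixes in an ordinary SSG sequence as protection against a bad starting point.

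> **Algorithm 2:** FINISH$(y,\rho,n)$
> 1. Set $u_1=v_1=\Pi[y]$, $q_1=\rho$ and $\eta=\min\{1/2,\sqrt{\log(1/\rho)/n}\}$.
> 2. For $j=1,\dots,n$, let $w_j=(u_j+q_jv_j)/(1+q_j)$ and $g_j=\partial f(w_j;\xi_j)$, and update
> $$u_{j+1}=\Pi\Big[u_j-\frac{\rho g_j}{\sqrt n}\Big],\quad v_{j+1}=\Pi\Big[v_j-\frac{g_j}{\sqrt n}\Big],\quad q_{j+1}=q_j\big(1+\eta\langle g_j,u_j-v_j\rangle\big).$$
> 3. Return $\bar w=\frac1n\sum_jw_j$.

**Lemma 2.** For $0<\rho\le1/3$, $y\in\mathbb R^d$ and $w\in\mathcal K$,
$$\mathrm EF(\bar w)-F(w)\le\frac1{\sqrt n}\min\Big\{\frac{\|y-w\|^2}{2\rho}+3\rho,\ \ 4\sqrt{\log(1/\rho)}\Big\}.$$

*Proof.* The usual telescoping of squared distances gives
$$\sum_j\langle g_j,u_j-w\rangle\le\sqrt n\Big(\frac{\|y-w\|^2}{2\rho}+\frac\rho2\Big),\qquad\sum_j\langle g_j,v_j-w\rangle\le\sqrt n.\tag{2}$$
Put $\Delta_j=\langle g_j,u_j-v_j\rangle\in[-1,1]$ and $\omega_j=q_j/(1+q_j)$. Since $1+q_{j+1}=(1+q_j)(1+\eta\omega_j\Delta_j)$, we have
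$$\log(1+q_{n+1})\le\rho+\eta\sum_j\omega_j\Delta_j.\tag{3}$$
The left side of (3) is nonnegative, so
$$\sum_j\langle g_j,w_j-u_j\rangle=-\sum_j\omega_j\Delta_j\le\rho/\eta\le2\rho\sqrt n.$$
The left side of (3) is also at least $\log\rho+\eta\sum_j\Delta_j-\eta^2n$, because $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. If $\eta<1/2$, this gives
$$\sum_j\langle g_j,w_j-v_j\rangle=\sum_j(1-\omega_j)\Delta_j\le\eta n+\frac{\rho+\log(1/\rho)}\eta\le3\sqrt{n\log(1/\rho)}.$$
If $\eta=1/2$, the same sum is at most $n\le2\sqrt{n\log(1/\rho)}$.

Add these bounds to (2), and use $\mathrm EF(\bar w)-F(w)\le\frac1n\mathrm E\sum_j\langle g_j,w_j-w\rangle$. ∎

## 4. Main Results

We present two variants of a *centered stochastic subgradient* (CSSG) method. Each spends up to half of its budget choosing a center, and then calls FINISH from that center.

### 4.1. Centered Stochastic Subgradient Method: the Mean Variant (CSSG-m)

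This variant alternates proximal steps with Gaussian perturbations and averages the results.

> **Algorithm 3:** CSSG-m$(A,t)$
> 1. Set $\kappa=\lceil10^4dA^2\rceil$, $\rho=\sqrt{d/\kappa}$, $h=\kappa^{-3}$, $\beta=\sqrt t/(4\kappa^4)$ and $n=\lfloor t/(2\kappa^5)\rfloor$.
> 2. If $n=0$, set $y=w_0$. Otherwise, run $\kappa$ independent chains from $w_0$, each for $\kappa^4$ steps of
> $$x\leftarrow x-h\big[\kappa\big(x-\mathrm{PROX}(x,\beta,n)\big)+x-w_0\big]+\sqrt{2h}\,\zeta,$$
> with a fresh $\zeta\sim N(0,I_d)$ at each step. Let $y$ be the average of their final points.
> 3. Return FINISH$(y,\rho,\lceil t/2\rceil)$.

The method makes at most $t$ queries and uses $O(t)$ projections and vector operations.

**Theorem 1.** Suppose Assumption 1 holds, and let $A\ge1$ and $\kappa=\lceil10^4dA^2\rceil$. The $A$-hard horizons of CSSG-m are covered by at most $4d\log\kappa$ intervals of the form $[\tau,16\kappa^8\tau)$. As a result,
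$$H(A,d)\le36\,d\log^2\kappa.$$
Moreover, $\mathcal E(t)\le6GR\sqrt{\log(101A)/t}$ at every horizon.

**Remark.** The positions of the intervals depend on $F$, but the bounds on their number and length do not. For an anytime method, run CSSG-m$(2A,2^k)$ for $k=0,1,\dots$ and report the last completed run. This stretches each interval by a factor of at most four.

To prove the theorem, we introduce a smooth version of a thickened sublevel set. For $s>0$ and $x\in\mathbb R^d$, let
$$V_s(x)=\min_{w\in\mathcal K}\Big\{\frac{F(w)-F_*}{s}+\frac\kappa2\|w-x\|^2\Big\},\qquad U_s(x)=V_s(x)+\frac12\|x-w_0\|^2.$$
Define $Z(s)=\int e^{-U_s}$ and $\pi_s=e^{-U_s}/Z(s)$, and let $m_s$ be the mean of $\pi_s$. Here $Z(s)$ plays the role of the volume, and $m_s$ that of the centroid.

The function $V_s$ is a Moreau envelope. Hence $U_s$ is $1$-strongly convex and has the $(\kappa+1)$-Lipschitz gradient
$$\nabla U_s(x)=\kappa\big(x-p_{1/(\kappa s)}(x)\big)+x-w_0.\tag{4}$$
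For $X\sim\pi_s$, convexity and integration by parts give
$$\mathrm E\,U_s(X)\le U_s(w_*)+\mathrm E\langle\nabla U_s(X),X-w_*\rangle\le\tfrac12+d\le\tfrac32d.\tag{5}$$

The next lemma takes the place of the LGC. It holds for every problem satisfying Assumption 1.

**Lemma 3.**

(a) The function $\log Z(s)$ is nondecreasing, and its range lies in an interval of length $d\log\kappa$.

(b) If $0<s'\le s$ and $Z(s')\ge\frac34Z(s)$, then some $w\in\mathcal K$ satisfies
$$F(w)-F_*\le10ds'\qquad\text{and}\qquad\|w-m_s\|^2\le20\rho^2.$$

*Proof.* (a) The function $V_s$ is nonincreasing in $s$, and $0\le V_s(x)\le\frac\kappa2\|x-w_*\|^2$. Computing the two Gaussian integrals gives
$$e^{-1/2}\Big(\frac{2\pi}{\kappa+1}\Big)^{d/2}\le Z(s)\le(2\pi)^{d/2}.$$
Finally, $\frac12+\frac d2\log(\kappa+1)\le d\log\kappa$.

(b) The set $C=\{x:V_{s'}(x)\le10d\}$ is closed and convex. By (5) and Markov's inequality, $\pi_{s'}(C)\ge0.85$. Since $U_s\le U_{s'}$,
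$$\pi_s(C)\ge\frac{Z(s')}{Z(s)}\,\pi_{s'}(C)\ge0.6375>1-1/e.$$
If $m_s\notin C$, some closed halfspace contains $m_s$ and misses $C$, which contradicts Fact 1. Thus $V_{s'}(m_s)\le10d$. The minimizer in the definition of $V_{s'}(m_s)$ has both required properties. ∎

The ratio $s/s'$ in part (b) can be arbitrarily large. We now show that the algorithm finds $m_s$ at a coarse level $s$.

**Lemma 4.** Let $t\ge2\kappa^5$ and $s=4\kappa^3/\sqrt t$. The point $y$ in Algorithm 3 satisfies $\mathrm E\|y-m_s\|^2\le36\rho^2$.

*Proof.* We have $\beta=1/(\kappa s)$. By (4), a chain with exact proximal points is therefore the chain of Fact 2 for $U_s$. By (5), $\mathrm E\|X-w_0\|^2\le3d$ for $X\sim\pi_s$. After $\kappa^4$ steps, the $W_2$ distance from the exact chain to $\pi_s$ is thus at most
$$e^{-\kappa}\sqrt{3d}+1.82(\kappa+1)\kappa^{-3/2}\sqrt d\le3\rho.$$

Couple the actual chain to the exact chain by using the same Gaussian vectors. Let $\delta_j$ be their root mean square distance after $j$ steps, so that $\delta_0=0$. The map $x\mapsto x-h\nabla U_s(x)$ is $(1-h)$-Lipschitz. Lemma 1 and the bound $n\ge t/(4\kappa^5)$ give
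$$\delta_{j+1}\le(1-h)\delta_j+h\kappa\frac{2\beta}{\sqrt n}\le(1-h)\delta_j+h\kappa^{-1/2}.$$
Hence $\delta_j\le\kappa^{-1/2}\le\rho$ for all $j$.

The $\kappa$ final points can therefore be coupled to independent samples from $\pi_s$, each at root mean square distance at most $4\rho$. The average of those samples is within $\sqrt{3d/\kappa}=\sqrt3\rho$ of $m_s$ in root mean square. Since $4+\sqrt3\le6$, the claim follows. ∎

*Proof of Theorem 1.* The bound at every horizon follows from Lemma 2, because $1/\rho\le101A$.

Write $s(t)=4\kappa^3/\sqrt t$ and $Q=16\kappa^8$, so that $s(Qt)=1/(\kappa\sqrt t)$. We claim that
$$t\ge2\kappa^5\ \text{ and }\ Z(s(Qt))\ge\tfrac34Z(s(t))\quad\Longrightarrow\quad\mathcal E(t)\le\frac1{A\sqrt t}.\tag{6}$$
Take the deterministic point $w$ supplied by Lemma 3(b). It satisfies $F(w)-F_*\le10\rho^2/\sqrt t$. Lemma 4 gives $\mathrm E\|y-w\|^2\le(6+\sqrt{20})^2\rho^2\le110\rho^2$. Applying Lemma 2 conditionally on $y$, we obtain
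$$\mathcal E(t)\le\frac{10\rho^2+58\sqrt2\,\rho}{\sqrt t}\le\frac{100\rho}{\sqrt t}\le\frac1{A\sqrt t}.$$
This proves (6).

Let $t_1$ be the first hard horizon that is at least $2\kappa^5$. Let $t_{i+1}$ be the first hard horizon that is at least $Qt_i$, for as long as one exists. By (6), the nonincreasing function $\log Z(s(t))$ drops by more than $\log(4/3)$ between $t_i$ and $Qt_i$. By Lemma 3(a), there are at most $d\log\kappa/\log(4/3)$ such indices.

The intervals $[t_i,Qt_i)$, together with $[1,Q)$, cover all hard horizons. There are at most $4d\log\kappa$ of them, and each has measure at most $1+\log Q\le9\log\kappa$. ∎

Letting $A$ grow with $t$ gives a rate that applies to every problem.

**Corollary 1.** Fix $d$ and $\alpha\in(0,1)$. There is a method such that, on every problem in $\mathbb R^d$ satisfying Assumption 1,
$$\mathcal E(t)\le\frac{GR}{\sqrt t}\exp\Big(-\frac1{40}\sqrt{\frac{\alpha\log t}{d}}\Big)$$
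for all $t$ outside a set $I$ with $\ell(I\cap[1,T])\le\alpha\log T+C(d,\alpha)$ for all $T\ge1$. The constant $C(d,\alpha)$ does not depend on the problem.

*Proof.* When $2^i\le\log t<2^{i+1}$, run CSSG-m with $A_i=\exp(\frac1{40}\sqrt{\alpha2^{i+1}/d})$. Any horizon in this range that violates the bound is $A_i$-hard.

For all $i$ above a threshold depending only on $d$ and $\alpha$, we have $\kappa\le A_i^3$. By Theorem 1, the violations in such a range have measure at most $324\,d\log^2A_i\le\alpha2^{i-1}$. Sum over $i$ with $2^i\le\log T$, and absorb the finitely many initial horizons into $C(d,\alpha)$. ∎

### 4.2. Centered Stochastic Subgradient Method: the Proximal Variant (CSSG-p)

In high dimension, a single proximal point gives a better bound.

> **Algorithm 4:** CSSG-p$(A,t)$
> 1. Set $\rho=1/(14A)$. Let $y=\mathrm{PROX}(w_0,\rho\sqrt t,\lfloor t/2\rfloor)$ if $t\ge2$, and $y=w_0$ if $t=1$.
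> 2. Return FINISH$(y,\rho,\lceil t/2\rceil)$.

**Theorem 2.** Suppose Assumption 1 holds and $A\ge1$. The $A$-hard horizons of CSSG-p have measure at most $1+196A^2$. As a result, $H(A,d)\le1+196A^2$ for all $d$.

*Proof.* Let $\beta_t=\rho\sqrt t$ and $\phi_t=F(p_{\beta_t}(w_0))-F_*$. For $t\ge2$, Lemma 1 gives $\mathrm E\|y-p_{\beta_t}(w_0)\|^2\le12\rho^2$. Lemma 2 then gives $\mathcal E(t)\le\phi_t+13\rho/\sqrt t$. Thus every hard $t\ge2$ has $\phi_t>\rho/\sqrt t$.

The function
$$\Psi(\beta)=\min_{w\in\mathcal K}\Big\{\beta(F(w)-F_*)+\tfrac12\|w-w_0\|^2\Big\}$$
takes values in $[0,1/2]$. Using $p_{\beta_t}(w_0)$ as a candidate in $\Psi(\beta_{t-1})$ gives
$$\Psi(\beta_t)-\Psi(\beta_{t-1})\ge(\beta_t-\beta_{t-1})\phi_t\ge\frac{\rho\,\phi_t}{2\sqrt t}.$$
Hence $\sum_t\phi_t/\sqrt t\le1/\rho$. The hard horizons $t\ge2$ therefore have measure at most $1/\rho^2$. ∎

## 5. Lower Bounds

The bounds in this section allow a different randomized algorithm for each horizon. In particular, they cover anytime methods. All hard instances have convex losses $f(\cdot;\xi)$.

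### 5.1. Fixed Dimension

**Theorem 3.** Fix $d\ge1$.

(a) If $A\ge(208d)^2$, then $\frac1{40}\,d\log^2A\le H(A,d)\le324\,d\log^2A$.

(b) For every method, there is a problem in $\mathbb R^d$ satisfying Assumption 1 such that
$$\mathcal E(t)>\frac{GR}{\sqrt t}\exp\Big(-3\sqrt{\frac{\log t}d}\Big)$$
on a set of lower logarithmic density at least $1/2$.

Both lower bounds follow from one construction.

**Lemma 5.** Let $T_0=1$, and let $T_m\ge4T_{m-1}$ be integers for $m\ge1$. Set
$$\epsilon_m=\frac{3^{-\lceil m/d\rceil}}{208\,d\sqrt{T_m}}.$$
For every method, there is a problem in $\mathbb R^d$ with $G=R=1$ that has the following property. For every $m\ge1$, the horizons $t\in(T_{m-1},T_m]$ with $\mathcal E(t)\ge\epsilon_m$ carry at least half of the measure of that block.

*Proof.* Let $\mathcal K=[0,d^{-1/2}]^d$ and $\sigma\in\{-1,1\}^{\mathbb N}$. Each coordinate starts with the interval $[0,d^{-1/2}]$. Round $m$ acts on the coordinate $i(m)\equiv m\pmod d$. It replaces the current interval of that coordinate by its closed left or right third, according to $\sigma_m$. Call the new interval $I_m$, and define
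$$F_\sigma(w)=\sum_{m\ge1}\gamma_m\operatorname{dist}(w_{i(m)},I_m),\qquad\gamma_m=\frac1{13\sqrt{dT_m}}.$$
The intervals in each coordinate are nested, so $\min F_\sigma=0$. Let $F'_\sigma$ be the subgradient obtained by giving each distance the derivative $-1$, $0$ or $1$, with $0$ on $I_m$. Since $\gamma_{m+1}\le\gamma_m/2$, we have $\|F'_\sigma\|\le1/2$.

Let $f(w;\xi)=F_\sigma(w)+\langle\xi,w\rangle$, and let a query return $F'_\sigma(w)+\xi$. The coordinates of $\xi$ are independent with density $\varphi^2$, where
$$\varphi(x)=c^{-1/2}\cos\big(\pi x/(2c)\big)\,\mathbf 1_{\{|x|\le c\}},\qquad c=\frac1{2\sqrt d}.$$
Then $\|\xi\|\le1/2$, so Assumption 1 holds.

We next bound how well two instances can be distinguished. We have
$$\int(\varphi(x+z)-\varphi(x))^2dx\le z^2\int(\varphi')^2=\pi^2dz^2.$$
Hence two translates of the law of $\xi$ at distance $\Delta$ have Hellinger affinity $\int\sqrt{dP\,dP'}$ at least $1-\pi^2d\Delta^2/2$.

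Suppose $\sigma$ and $\sigma'$ first differ in round $m$, and let $t\le T_m$. Then $\|F'_\sigma-F'_{\sigma'}\|\le4\gamma_m$ everywhere. Integrating out the answers from last to first shows that the laws $P,P'$ of the two transcripts, including the method's random seed, have affinity at least
$$(1-8\pi^2d\gamma_m^2)^t\ge1-8\pi^2/169\ge1/2.$$
The Cauchy–Schwarz inequality gives $\int\min(dP,dP')\ge\frac12(\int\sqrt{dP\,dP'})^2\ge1/8$.

The two versions of $I_m$ are separated by a gap of length $d^{-1/2}3^{-\lceil m/d\rceil}$. Therefore $F_\sigma+F_{\sigma'}\ge16\epsilon_m$ everywhere, and
$$\mathcal E_\sigma(t)+\mathcal E_{\sigma'}(t)\ge2\epsilon_m.\tag{7}$$

Now choose $\sigma$ inductively. Fix $\sigma_1,\dots,\sigma_{m-1}$. For each $t\in(T_{m-1},T_m]$, at least one value of $\sigma_m$ forces $\mathcal E_\sigma(t)\ge\epsilon_m$ for *every* continuation. Otherwise, two continuations would contradict (7). One of the two values has this property for at least half of the measure of the block, and we choose it. ∎

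*Proof of Theorem 3.* (a) The upper bound follows from Theorem 1, since $\kappa\le A^3$ in this range.

For the lower bound, take $T_m=L^m$ with $L=\lfloor\sqrt A\rfloor$, and let $k=\lfloor\log A/(4\log3)\rfloor$. For $m\le dk$ and $t>T_{m-1}$,
$$\sqrt t\,\epsilon_m>\frac{3^{-k}}{208\,d\sqrt L}\ge A^{-1/4}A^{-1/2}A^{-1/4}=\frac1A.$$
Each block has measure at least $\log(L/2)\ge0.4\log A$, and $k\ge(\log A)/7$. By Lemma 5, the hard horizons have measure at least $d\log^2A/35$.

(b) Take $T_m=4^{\lceil m/d\rceil}T_{m-1}$. Let $t$ lie in block $m$, and put $k=\lceil m/d\rceil$. Then $\log_2t\ge dk(k-1)$, so $k\le1+\sqrt{(\log_2t)/d}$. Also, $\sqrt t\,\epsilon_m\ge6^{-k}/(208d)$. Since $\log6/\sqrt{\log2}<3$, this exceeds $\exp(-3\sqrt{\log t/d})$ for all large $t$.

By Lemma 5, the claimed inequality holds on at least half of the measure of every sufficiently late block. Finally, $\log(T_m/T_{m-1})=o(\log T_{m-1})$, so an incomplete last block does not affect the density. ∎

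**Remark.** Exceptional horizons cannot be avoided in Corollary 1. In the last step of Lemma 5, we may instead choose $\sigma_m$ to force $\mathcal E(T_m)\ge\epsilon_m$. If $T_m$ grows fast enough, this defeats any prescribed $o(t^{-1/2})$ rate infinitely often, in line with Hinder & Jiang (2026).

### 5.2. Unrestricted Dimension

**Theorem 4.** If $A\ge100$ and $d\ge\exp(A^2/2048)$, then $H(A,d)\ge A^2/30000$.

*Proof.* Work in the first $D=\lfloor\exp(A^2/2048)\rfloor$ coordinates, and let $\mathcal K$ be the ball of radius $1/2$ about the origin in that subspace. Put $\Lambda=\sum_{i\le D}1/i<A^2/1024$ and $b_i=1/(2\sqrt{i\Lambda})$. For $\sigma\in\{-1,1\}^D$, let
$$F_\sigma(w)=\max_{i\le D}|w_i-\sigma_ib_i|.$$
Its minimum over $\mathcal K$ is $0$.

The oracle is deterministic. Call coordinate $i$ *wrong* at $w$ if $\sigma_iw_i\le0$. Its term then equals $|w_i|+b_i$, the largest value it can take. The oracle scans the coordinates in decreasing order of $|w_i|+b_i$, breaking ties by index, and stops at the first wrong one, if there is one. The maximum is attained at a scanned coordinate. The oracle returns $\operatorname{sign}(w_i-\sigma_ib_i)e_i$ for the first such coordinate, so its answer depends only on the scanned signs.

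Draw $\sigma$ uniformly. Each sign inspected for the first time stops the scan with conditional probability at least $1/2$. Hence $t$ queries inspect at most $2t$ distinct signs in expectation.

Let $t\le D/4$. With probability at least $1/2$, some coordinate $i\le4t$ is never inspected. The first such coordinate is wrong at the output with conditional probability at least $1/2$. Thus $F_\sigma(\widehat w_t)\ge b_{4t}$ with probability at least $1/4$.

For at least a $1/7$ fraction of the vectors $\sigma$, this event has conditional probability at least $1/8$. For those vectors,
$$\mathcal E_\sigma(t)\ge\frac1{32\sqrt{t\Lambda}}>\frac1{A\sqrt t}.$$
Summing over $t\le D/4$ with weights $1/t$ shows that, for some $\sigma$, the hard horizons have measure at least $\frac17\log(D/4)\ge A^2/30000$. ∎

## 6. Application to Infinitely Flat Objectives

If the sublevel sets shrink slowly enough, condition (6) holds at all large horizons, even when $A$ is a power of $t$. Let $\lambda=1-1/(8d)$, and write $x^\lambda=w_*+\lambda(x-w_*)$.

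**Theorem 5.** Suppose Assumption 1 holds. Suppose also that there are $a\in(0,1]$ and $b,\bar s>0$ such that
$$F(w^\lambda)-F_*\le b\,(F(w)-F_*)^{1+a}\quad\text{for all }w\in\mathcal K\text{ with }F(w)-F_*\le\bar s.\tag{8}$$
Then CSSG-m with $A=t^{a/30}$ satisfies $\mathcal E(t)\le GR\,t^{-1/2-a/30}$ for all sufficiently large $t$.

*Proof.* Here $\kappa=\Theta(t^{a/15})$, so $t\ge2\kappa^5$ for large $t$. Let $s=s(t)=O(t^{-3/10})$ and $s'=s(Qt)=s/(4\kappa^4)$. Since $3/10>4/15$, for large $t$ we have
$$30ds\le\bar s\qquad\text{and}\qquad b(30ds)^a\le s'/s.$$

Suppose $V_s(x)\le30d$, and let $w$ attain the minimum defining $V_s(x)$. Then $F(w)-F_*\le30ds$, so (8) gives $(F(w^\lambda)-F_*)/s'\le(F(w)-F_*)/s$. Hence $V_{s'}(x^\lambda)\le V_s(x)$. By convexity, $\|x^\lambda-w_0\|^2\le\|x-w_0\|^2+1-\lambda$. Therefore $U_{s'}(x^\lambda)\le U_s(x)+1/16$.

By (5), $\pi_s(V_s\le30d)\ge0.95$. The change of variables $x\mapsto x^\lambda$, with $\lambda^d\ge7/8$, now gives
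$$Z(s')\ge0.95\,\lambda^de^{-1/16}Z(s)\ge\tfrac34Z(s).$$
The result follows from (6). ∎

**Example.** Let $F(w)=\exp(-1/N(w-w_*))$ with $F(w_*)=0$, where $N$ is an unknown norm and $N(w-w_*)\le1/2$ on a domain $\mathcal K$ with more than one point. This function is convex, and $B_\epsilon=\Theta(1/\log(1/\epsilon))$. Bounds based on $B_\epsilon$ therefore improve on $t^{-1/2}$ by at most a logarithmic factor. On the other hand, $F(w^\lambda)=F(w)^{1/\lambda}$, so (8) holds with $b=1$ and $a=1/(8d)$. Theorem 5 gives the rate $t^{-1/2-1/(240d)}$.

## 7. Conclusion

With a suitable method, a single stochastic convex problem stays within a given factor of the worst-case rate for only boundedly many orders of magnitude. In fixed dimension, the best rate attainable on every problem at most horizons is $t^{-1/2}\exp(-\Theta(\sqrt{\log t/d}))$.

These results concern oracle complexity. The polynomial overhead of CSSG-m is far too large for practical use, and we have not tried to reduce it. Our bounds on $H(A,d)$ match when $d$ is at most a small multiple of $\sqrt A$, and when $d$ is exponential in $A^2$. The order of $H(A,d)$ between these regimes remains open.
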